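# t-Plausibility: A Short Proof of the Upper Bound on LUB_Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sanitized text is $t$-plausible if at least $t$ base texts generalize to it. Anandan et al. proposed the heuristic LUB_Search for finding such texts and bounded its excess cost by $\sigma^2$. Their setting is that plausible words are uniform and independent, one generalization step multiplies their number by at most $2^\sigma$, and each word can reach its share of the required uncertainty. In this setting, we prove the bound in a few lines by observing that the cost is a weighted average of squares of numbers in $[0,\sigma]$. The proof needs no lemmas and no comparison with an optimal text. We also show that, for integer $2^\sigma\ge2$, the bound is tight when the greedy phase is limited to a fixed number of steps.

**Keywords.** Privacy, Text Sanitization

## 1 Introduction

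A clinical note can reveal a patient's identity even after names and dates are deleted. A rare diagnosis and an unusual occupation may be enough. One remedy is to use broader terms, so that "an **oboist** with **lupus**" becomes "a **musician** with an **autoimmune disease**". The new phrase is still informative, but it could have come from many originals.

Anandan, Clifton, Jiang, Murugesan, Pastrana-Camacho and Si [1] measure protection by counting these originals. They also define a cost that penalizes excessive or uneven generalization. Their main guarantee [1, Theorem 2] is that the heuristic LUB_Search meets the privacy threshold at a cost within $\sigma^2$ of the optimum, where $\sigma$ limits the growth of the hypernym trees.

This paper has two goals: (1) to give a simpler, self-contained proof of that guarantee under the assumptions of [1], and (2) to show that its constant cannot be lowered in general.

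### 1.1 Problem Overview

Suppose a text has $m$ sensitive words. If each had exactly $r=t^{1/m}$ plausible originals, the text would have exactly $t$. LUB_Search generalizes each word until its count first reaches $r$, so every count lands in $[r,2^\sigma r]$. The geometric mean of the counts lies in the same interval. The left endpoint gives the privacy guarantee, and the ratio of the endpoints gives the cost guarantee.

Section 2 reviews earlier work. Section 3 sets up the model and, for completeness, proves the other theorem of [1], on NP-hardness. Section 4 contains the main proof, a comparison with the original, and the tightness result. Section 5 concludes. Theorems are numbered as in [1].

## 2 Related Work

Jiang et al. [4] introduced $t$-plausibility. The journal version [1] is the work closest to ours, and it is the version we compare against. The model, the algorithm and both theorem statements are taken from it. So is the idea that one level of a tree contributes at most $\sigma$ bits. In addition, [1, Section 4.6] rewrites the global part of the cost using the average word entropy, in order to explain a choice of scaling. Our geometric mean is the multiplicative form of that average, which we put to use in the proof.

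The hardness proof in [1] reduces from Subset Product, whose NP-completeness Garey and Johnson [3] attribute to Yao. Section 3.2 only composes that reduction with the standard encoding of exact cover by primes, and we claim no new idea there.

Other work examines the model and its alternatives. Anandan and Clifton [2] study how relationships between terms weaken anonymization. Sánchez and Batet [6] note that $t$ is hard to choose and propose a model based on information content. Pilán et al. [5] select generalizations by running inference attacks with a language model.

In short, later work has concentrated on how privacy should be defined and enforced. We know of no later proof of the bound on LUB_Search.

## 3 t-Plausibility Text Sanitization

### 3.1 Basic Notations and Terminologies

Logarithms have base 2, and $m,t\ge1$ are integers.

- A *base text* is a list $d=(w_1,\dots,w_m)$. Each $w_i$ is a leaf of a finite rooted *hypernym tree* $o_i$, whose leaves are the base values.
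- A *sanitized text* $\bar d=(\bar w_1,\dots,\bar w_m)$ chooses each $\bar w_i$ on the path from $w_i$ to the root of $o_i$, endpoints included.
- The *volume* of a term is the number of leaves in its subtree, so $w_i$ has volume 1. We write $k_i$ for the volume of $\bar w_i$.
- The *domain* $D(\bar d)$ consists of the $k_1\cdots k_m$ base texts that generalize to $\bar d$.

**Definition 1** ($t$-PAT)**.** A text $\bar d$ is *$t$-plausible* if $|D(\bar d)|\ge t$. The $t$-PAT problem asks for a $t$-plausible text with the smallest domain.

### 3.2 Hardness of t-PAT

The following result motivates the use of heuristics. Section 4 does not depend on it.

**Theorem 1.** With $t$ given in binary, $t$-PAT is NP-hard.

*Proof.* It is NP-complete to decide, given three-element sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$, whether some of them partition $\{1,\dots,n\}$ [3]. Let $p_j$ be the $j$th prime and put $t=p_1\cdots p_n$. Let $o_i$ be a root with $\prod_{j\in S_i}p_j$ leaves, one of which is $w_i$. By Chebyshev's bound $p_n=O(n\log n)$, these trees can be written out in polynomial time.

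Moving the words indexed by $I$ to their roots gives a domain of size $\prod_{i\in I}\prod_{j\in S_i}p_j$. By unique factorization, this equals $t$ exactly when the sets $S_i$, $i\in I$, partition $\{1,\dots,n\}$. Hence a partition exists if and only if the optimum of $t$-PAT is $t$. □

## 4 LUB_Search Revisited

We first state the cost function, the heuristic and the assumptions, and then prove the bound.

### 4.1 Uniform t-Plausibility and the Cost Function

As in [1, Equation 4 and Section 4.4], the original words are independent, and each is uniform on the leaves under its generalization. The original text is therefore uniform on $D(\bar d)$. A uniform distribution on $N$ outcomes has entropy $N\cdot\frac1N\log N=\log N$, so

$$H(\bar w_i)=\log k_i,\qquad H(\bar d)=\log(k_1\cdots k_m).$$

**Definition 2** (Cost)**.** For a parameter $\alpha\in[0,1]$,

$$\mathcal C(\bar d,t)=\frac{\alpha}{m^2}\bigl(H(\bar d)-\log t\bigr)^2+\frac{1-\alpha}{m}\sum_{i=1}^m\Bigl(H(\bar w_i)-\frac{\log t}{m}\Bigr)^2. \tag{1}$$

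Let $\mathcal C^*$ be the minimum cost. All statements below hold whether this minimum is taken over the $t$-plausible texts or over all sanitized texts.

### 4.2 The Heuristic

**Definition 3** (Limiting factor)**.** A number $\sigma\ge0$ is a *limiting factor* if each step on the path from any $w_i$ to its root multiplies the volume by at most $2^\sigma$.

This is the growth assumption of [1], where one level adds $\sigma$ bits in the worst case. It includes the trees used in the proof there, whose volume at level $h$ is $2^{\sigma h}$.

**Algorithm 1** LUB_Search, the Least Upper Bound Search of [1]

**Require:** A base text $d$, a threshold $t$, and trees whose roots have volume at least $t^{1/m}$, so that step 1 can be carried out.

1. For each $i$, let $\bar w_i$ be the lowest term on the path from $w_i$ to the root with $H(\bar w_i)\ge\frac{\log t}{m}$.
2. Examine candidate texts, replacing $\bar d$ only by a candidate that has lower cost and entropy at least $\log t$.
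3. Return $\bar d$.

Two strategies for step 2 are given in [1]. MStep_Greedy_Search examines the texts within $\delta$ moves of the text from step 1, where a move shifts one word along one edge. Top_Down_Greedy_Search repeatedly tries downward moves. Both update their best text only under the conditions of step 2, and the proof needs nothing else about them.

### 4.3 The Upper Bound

**Theorem 2.** Assume that words are uniform and independent and that $\sigma$ is a limiting factor. If LUB_Search returns $\bar d$, with any strategy in step 2, then

$$H(\bar d)\ge\log t\qquad\text{and}\qquad \mathcal C(\bar d,t)-\mathcal C^*\le\mathcal C(\bar d,t)\le\sigma^2 .$$

*Proof.* Put $r=t^{1/m}$ and consider the text chosen in step 1. Each of its volumes satisfies

$$r\le k_i\le 2^\sigma r. \tag{2}$$

The left inequality is the selection rule. The right one holds because either $\bar w_i=w_i$ has volume 1, or the preceding term on the path has volume less than $r$.

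The geometric mean $k_0=(k_1\cdots k_m)^{1/m}$ then satisfies (2) as well. Thus $H(\bar d)=m\log k_0\ge\log t$, and (1) reads

$$\mathcal C(\bar d,t)=\alpha\Bigl(\log\frac{k_0}{r}\Bigr)^2+\frac{1-\alpha}{m}\sum_{i=1}^m\Bigl(\log\frac{k_i}{r}\Bigr)^2. \tag{3}$$

This is a weighted average of squares of numbers in $[0,\sigma]$, so it is at most $\sigma^2$. Step 2 preserves both bounds, and $\mathcal C^*\ge0$. □

**Remark** (The printed form of step 1)**.** We have stated step 1 as the proof in [1] uses it. The pseudocode there asks instead for a term whose entropy is exactly $\lceil(\log t)/m\rceil$, which need not exist. When such terms do exist, our proof covers that choice too, because (2) still holds. Indeed, if $t=1$, then $k_i=r=1$. If $t>1$, then $1<r\le k_i<2r$. Some step on the path therefore raises the volume from 1 to at least 2, which forces $2^\sigma\ge2$.

### 4.4 Comparison with the Original Proof

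The proof in [1] first establishes two entropy lemmas. It then posits a text $\bar d^*$ of cost zero, places each chosen word at most one level above the corresponding word of $\bar d^*$, and expands the two parts of the cost separately around $\bar d^*$. That comparison needs extra interpretation, because a text of cost zero may not exist.

**Example 1.** Let $t=20$, and take two words whose paths have volumes $1,3,9$ and $1,2,8$, so that $\sigma=2$ is a limiting factor. For any $\alpha$, a text of cost zero would need $k_1k_2=20$, which is impossible. Our argument applies directly. Step 1 selects $k_1=9$ and $k_2=8$, and these numbers, together with $k_0=\sqrt{72}$, lie in $[\sqrt{20},4\sqrt{20}]$.

In Section 4.3, each word is compared only with its predecessor on its own path. This removes the reference text and both expansions. The geometric mean lets the global term be handled as one more word, so the single estimate (2) yields both conclusions. The only fact about entropy that remains is the one-line count in Section 4.1.

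### 4.5 Tightness of the Bound

**Observation 1.** Fix $\alpha\in[0,1]$ and integers $b\ge2$ and $\delta\ge0$, and let $\sigma=\log b$. There is a sequence of instances with limiting factor $\sigma$ on which LUB_Search, using MStep_Greedy_Search with at most $\delta$ moves, has $\mathcal C(\bar d,t)-\mathcal C^*\to\sigma^2$.

*Proof.* Take $m>\delta$ and $t=b$, and let each $o_i$ be a root with $b$ leaves. Since $1<r=b^{1/m}\le b$, step 1 moves every word to its root. At least $m-\delta$ words remain there after step 2, so the output has $k_0\ge b^{1-\delta/m}$. Identity (3), which holds for every text, gives

$$\mathcal C(\bar d,t)\ge\alpha\sigma^2\Bigl(1-\frac{\delta+1}{m}\Bigr)^2+(1-\alpha)\sigma^2\Bigl(1-\frac\delta m\Bigr)\Bigl(1-\frac1m\Bigr)^2 .$$

Together with Theorem 2, this shows that $\mathcal C(\bar d,t)\to\sigma^2$ as $m\to\infty$.

Generalizing exactly one word gives a $t$-plausible text with $k_0=r$. By (3), its cost is at most $\sigma^2/m+\sigma^2/m^2$. Hence $\mathcal C^*\to0$. □

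## 5 Conclusion

Under the assumptions of [1], both guarantees of LUB_Search follow from the fact that its first step places every volume between $t^{1/m}$ and $2^\sigma t^{1/m}$. The greedy phase only has to preserve them. For integer $2^\sigma\ge2$, a fixed number of greedy moves cannot improve the worst case. Observation 1 does not cover Top_Down_Greedy_Search, which is nearly optimal in the experiments of [1]. Whether that strategy admits a smaller constant is a natural next question.
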